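\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title{Exact Worst-Case Stability Regions of Anytime Control over Markov Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study anytime control of nonlinear plants whose Lyapunov function has given open-loop and closed-loop rates. Both wireless channels and the processor are driven by a finite Markov chain. For the dual-buffer algorithm of Liu, Quevedo, Li and Vucetic, we replace the known sufficient stability condition by one that is necessary and sufficient for this class of plants. We then find the exact region over all finite-buffer algorithms that apply each command at most once. For every moment order, it is given by three separate spectral conditions, one for each channel and one for the processor. A streaming algorithm attains it with buffers logarithmic in the inverse stability margin, provided that predicting the plant through zero-input slots is not charged to the processor. For stochastic stability, the same region is attained without this proviso if the mean computing rate exceeds one command per slot. The results extend to unbounded process noise under global Lipschitz conditions.
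\end{abstract}

\begin{IEEEkeywords}
Anytime control, networked control, nonlinear systems, stochastic stability, Markov fading channels.
\end{IEEEkeywords}

\section{Introduction}
A controller that shares its processor with other tasks cannot count on producing an input in every sampling period. Anytime control addresses this by adapting the computation to the resources at hand~\cite{BB}. In the sequence-based method of~\cite{QG}, spare processor time is spent on future inputs, which are stored for later use. Markovian processor availability, event-triggered sensing and multiple control laws were added in~\cite{QMG}, \cite{QGMY} and~\cite{DLQ}, respectively. Liu, Quevedo, Li and Vucetic~\cite{LQLV} treated a wireless networked control system (WNCS) with correlated sensor-controller (S-C) and controller-actuator (C-A) channels and with two buffers. Their main theorem guarantees stochastic stability when a scaled spectral radius $\Omega$ is less than one, and they extended it to noisy plants. All these conditions are sufficient ones, and the lack of necessary conditions was noted in~\cite{DLQ}. Recent work on packetized control has addressed bandwidth reduction~\cite{MPBU} and safety~\cite{AAML}.

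Sharper results are available for linear plants. Almost sure stability under a condition on the long-run loss ratio was established in~\cite{CIH}, and its relation to moments of small order was studied in~\cite{FLF}. For a scalar plant and a Markov bit rate, mean-square stabilizability is characterized by a spectral radius~\cite{MCF}. For analog erasure links between nodes that can process data, conditions on individual links or cuts were obtained in~\cite{GDHMH,GM}. These results rely on linearity and do not limit the number of commands that can be computed.

\emph{Motivation.}
The condition $\Omega<1$ leaves two questions open. The first is whether the algorithm of~\cite{LQLV} remains stable when the condition fails. The second is whether a different use of the same channels and processor can do better. The second question is not simply one of queueing. A command is computed for a particular predicted state, so one unplanned open-loop slot invalidates every command queued behind it.

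\emph{Novelty and contributions.}
We answer both questions for the class of plants whose Lyapunov function contracts by a factor $\rho<1$ in closed loop and grows by at most a factor $\alpha>1$ in open loop. Necessity always refers to this class: when a condition fails, some plant in the class is unstable.
\begin{enumerate}
\item Under the model of~\cite{LQLV}, their algorithm is stochastically stable if and only if $\alpha^{\theta}\rho^{1-\theta}<1$, where $\theta$ is the stationary probability of an empty actuator buffer. The condition $\Omega<1$ turns out to characterize the first moment (Theorem~\ref{thm:over}).
\item Our main result is the \textbf{exact region over all dual-buffer algorithms} that apply each command at most once (Theorem~\ref{thm:main}). Stochastic stability is achievable if and only if
\[
\alpha^{1-\nu}\rho^{\nu}<1,\qquad \nu=\min\{1,\nu_N,\nu_C\},
\]
where $\nu_N$ and $\nu_C$ are the mean numbers of commands that can be computed and delivered per slot. For a prescribed moment, the condition \textbf{separates} into one test for each resource. Achievability assumes that predictions through zero-input slots are free. For stochastic stability this assumption is removed when $\nu_N>1$ (Theorem~\ref{thm:charged}).
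\item With free predictions, buffers \textbf{logarithmic} in the inverse stability margin suffice. This order is necessary when the C-A channel is the bottleneck and can remain in a state that delivers at least two commands (Theorem~\ref{thm:buffer}).
\item Under the Lipschitz conditions of~\cite{LQLV}, all regions are unchanged by noise. A logarithmic moment of the noise is enough for stochastic stability (Theorem~\ref{thm:noise}).
\end{enumerate}
The first item adapts known jump-system arguments~\cite{DLQ,CIH,FLF}. The main novelty lies in the second and third. Their proofs borrow time stamps and prediction consistency from networked predictive control~\cite{FGPV}, and min-plus recursions with moment generating functions from network calculus~\cite{Chang}.

Section~II describes the model and the algorithms. Section~III derives the stability regions, Section~IV treats process noise, and Section~V concludes.

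\emph{Notation:} We write $|\cdot|$ for the Euclidean norm, $\lmax(\cdot)$ for the spectral radius, $\mathbf 1$ for the all-one vector, and $y^+=\max\{y,0\}$. For a function $g$ on a finite set, $\diag\{g\}$ is the diagonal matrix of its values. For a sequence $F$, we put $F[s,t)=\sum_{j=s}^{t-1}F(j)$. Class-$\mathcal K_\infty$ functions are continuous, strictly increasing, unbounded and zero at zero. IA stands for irreducible and aperiodic. The letter $c$ denotes positive constants that may change between formulas.

\section{Anytime Control with Two Channels and Two Buffers}
The plant is
\begin{equation}\label{eq:plant}
\bx(t+1)=f(\bx(t),\bu(t)),
\end{equation}
with $\bx(t)\in\mathbb R^{l_s}$ and $\bu(t)\in\mathbb R^{l_u}$. Noise is added in Section~\ref{sec:noise}. All maps are measurable. Fix $0<\rho<1<\alpha$, and let $\mathcal P(\alpha,\rho)$ be the class of plants, each equipped with $V$ and $\kappa$, that satisfy the following.

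\begin{assumption}[cf.~\cite{QG,LQLV}]\label{as:plant}
There are $\psi_1,\psi_2\in\mathcal K_\infty$ such that, for all $\bx$,
\begin{gather*}
\psi_1(|\bx|)\le V(\bx)\le\psi_2(|\bx|),\\
V(f(\bx,\kappa(\bx)))\le\rho V(\bx),\qquad V(f(\bx,\mathbf 0))\le\alpha V(\bx).
\end{gather*}
\end{assumption}

\begin{definition}\label{def:stab}
The loop is \emph{stochastically stable} if, whenever $\E[V(\bx(0))]<\infty$, some $\psi\in\mathcal K_\infty$ satisfies $\sum_t\E[\psi(|\bx(t)|)]<\infty$. For $p>0$, it is \emph{$p$-stable} if $\sum_t\E[V(\bx(t))^p]<\infty$ whenever $\E[V(\bx(0))^p]<\infty$.
\end{definition}

The first notion is that of~\cite{LQLV}. Both are required for every initial distribution of the resource process defined next, with $\bx(0)$ independent of that process.

\subsection{Markov Channels and Processor}
In slot $t$, the controller receives $\bx(t)$ if $\gamma'(t)=1$ and nothing if $\gamma'(t)=0$. It can then compute up to $N(t)$ commands and send a packet of up to $B(t)$ commands. The packet arrives if $\gamma(t)=1$ and is lost if $\gamma(t)=0$, and the controller learns the outcome. Thus at most $C(t)\triangleq\gamma(t)B(t)$ commands are delivered.

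\begin{assumption}\label{as:res}
The nonnegative integers $N(t),B(t),\gamma(t),\gamma'(t)$ are functions of the state $R(t)$ of an IA Markov chain on a finite set $\mathcal R$, with transition matrix $\mathbf P$ and stationary distribution $\bm\pi$. The function $\gamma'$ is not identically zero.
\end{assumption}

We denote the stationary means of $N$ and $C$ by $\nu_N$ and $\nu_C$. The model of~\cite{LQLV} is the following special case, with $R=(B,B',N,\gamma,\gamma')$.

\begin{assumption}\label{as:LQLV}
The triple $(B,B',N)$, where $B'$ is the S-C channel state, is a finite IA Markov chain with $N\le\bar N\le\Lambda_c$, where $\Lambda_c$ is the controller's buffer length. Given this chain, all packet outcomes are independent. A C-A packet is lost with probability $\bar\gamma>0$. An S-C packet is lost with a probability that depends on $B'(t)$ and is not always one.
\end{assumption}

\subsection{Dual-Buffer Algorithms}
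\begin{definition}\label{def:adm}
An \emph{admissible algorithm} uses initially empty buffers of finite lengths $\Lambda_c$ and $\Lambda_a$ at the controller and the actuator. In slot $t$, it creates at most $N(t)$ commands in the first buffer and moves at most $C(t)$ commands to the second. The actuator then either removes one command and applies it (a \emph{controlled} slot) or applies $\mathbf 0$ (an \emph{idle} slot). Commands are arbitrary input vectors and may be discarded at any time. All choices may depend on the plant model, the measurements received so far, the whole path of $R$, and independent randomization.
\end{definition}

Knowledge of the future of $R$ only strengthens the converse results. The algorithms we construct are causal.

Let $\hat\bx(t|s)$ be the state obtained from $\bx(s)$ by running the noise-free model with the inputs actually applied. We call an algorithm \emph{predictive with horizon $T$} if its controlled slots are determined by $R$ alone and, in each of them, $\bu(t)=\kappa(\hat\bx(t|s))$ for some $s\in(t-T,t]$.

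We refer to the algorithm of~\cite{LQLV} as the \textbf{overwriting algorithm}. Its buffer occupancies $(\lambda_c,\lambda_a)$ equal $(0,0)$ at $t=0$ and change in slot $t\ge1$ as follows.
\begin{enumerate}
\item If $\gamma'(t)N(t)>0$, the controller replaces its buffer by $N(t)$ commands, obtained by iterating the closed-loop model from $\bx(t)$. It sends the first $L=\min\{B(t),N(t),\Lambda_a\}$. On success they replace the actuator's content, and the occupancies become $(N(t)-L,L)$. On failure the occupancies become $(0,(\lambda_a-1)^+)$.
\item If $\gamma'(t)N(t)=0$ and $\lambda_a>0$, the next $L=\gamma(t)\min\{B(t),\lambda_c,\Lambda_a-\lambda_a\}$ commands are appended at the actuator. This gives $(\lambda_c-L,\lambda_a+L-1)$.
\item Otherwise both buffers are emptied.
\end{enumerate}
Here $\lambda_a(t)$ includes the command applied in slot $t$, so the slot is controlled exactly when $\lambda_a(t)>0$. Each sequence is applied from its first element without interruption until it is abandoned. Hence the algorithm is admissible and predictive with horizon $\bar N$.

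\subsection{The Streaming Algorithm}
The \textbf{streaming algorithm} schedules its idle slots in advance, so that they do not invalidate queued commands. It has three integer parameters: a window $K\ge1$, a lead $d\ge1$ and a horizon $T>d$.

It runs in cycles. A cycle starts with empty buffers and idles until the first slot with $\gamma'=1$. That slot opens the \emph{active phase}, and we renumber it as $0$. Starting from $A_0=D_0=Y_0=0$, define
\begin{equation}\label{eq:counters}
\begin{aligned}
A_{t+1}&=\min\{A_t+N(t),\ D_t+K,\ Y_t+K\},\\
D_{t+1}&=\min\{A_{t+1},\ D_t+C(t)\},\\
Y_{t+1}&=\min\{A_{t+1},\ Y_t+1\}.
\end{aligned}
\end{equation}
By induction, all three sequences are nondecreasing.

The \textbf{controller} acts in slot $t$ as follows.
\begin{enumerate}
\item It creates the commands numbered $A_t+1,\dots,A_{t+1}$. Command $i$, created in slot $t_i$, receives the time stamp
\[
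\tau_i=\max\{t_i+d,\ \tau_{i-1}+1\},\qquad \tau_0=0.
\]
\item The value of command $i$ is $\kappa(\hat\bx(\tau_i))$. Here $\hat\bx$ is the model trajectory from the measurement $\bx(0)$, with the earlier commands applied at their stamps and zero input elsewhere. Commands with stamps $\ge T$ are blanks, which the actuator discards.
\item It sends its oldest $\min\{B(t),A_{t+1}-D_t\}$ commands and deletes them if the packet arrives.
\end{enumerate}

The \textbf{actuator} applies each command in the slot given by its stamp, and idles otherwise. A \emph{miss} occurs in slot $t$ if a command stamped $t$ is still undelivered after that slot's transmission. The active phase ends after the first miss or after slot $T-1$, whichever is earlier. The controller then clears its buffer. The actuator's buffer is already empty, because delivery is in order.

Thus $A_t$ and $D_t$ count the commands created and delivered before slot $t$. Also, $\tau_i-d$ is the departure slot of command $i$ from a first-in first-out queue that serves one command per slot. The last line of~\eqref{eq:counters} describes the same queue, so
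\begin{equation}\label{eq:Y}
Y_t=\#\{i:\tau_i<t+d\}.
\end{equation}
In slot $t$, the controller holds at most $A_{t+1}-D_t\le K$ commands. The actuator holds at most $d$ commands stamped in $[t,t+d)$ and at most $A_{t+1}-Y_t\le K$ stamped later. Hence
\begin{equation}\label{eq:lengths}
\Lambda_c=K,\qquad \Lambda_a=K+d
\end{equation}
suffice. The applied inputs agree with the plan up to the first miss, so the algorithm is predictive with horizon $T$.

\begin{remark}
As in~\cite{LQLV}, $N(t)$ and $B(t)$ count commands. We treat time stamps as packet headers. The streaming algorithm also stores one predicted state and evaluates $f(\cdot,\mathbf 0)$ for each planned idle slot. We call these idle predictions \emph{free} if they are not counted against $N(t)$, which models a processor load dominated by $\kappa$. We call them \emph{charged} if each uses one of the $N(t)$ units.
\end{remark}

\section{Stability Regions of the Anytime Control System}
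Let $m(t)=\rho$ in controlled slots and $m(t)=\alpha$ in idle slots, and define
\[
\Xi(s,t)\triangleq\prod_{j=s}^{t-1}m(j).
\]
We first relate stability to $\Xi$ in both directions. We then analyze the two algorithms.

\subsection{Properties of $\Xi$}
In this subsection, $X$ is a finite IA Markov chain with transition matrix $\mathbf Q$, and $g$ is a positive function of its state. Let $\chi$ be the stationary mean of $\ln g$, and let $\varphi(p)=\lmax(\diag\{g^p\}\mathbf Q)$. The first lemma is standard.

\begin{lemma}\label{lem:PF}
Let $h$ be the ratio of the largest to the smallest entry of the right Perron vector of $\diag\{g^p\}\mathbf Q$. Then
\[
h^{-1}\varphi(p)^n\le\E\Big[\prod_{j=0}^{n-1}g(X(j))^p\,\Big|\,X(0)\Big]\le h\varphi(p)^n .
\]
Moreover, $\varphi(p)\ge e^{p\chi}$. If $\chi<0$, then $\varphi(p)<1$ for all small $p>0$.
\end{lemma}
\begin{proof}
The conditional expectations are the entries of $(\diag\{g^p\}\mathbf Q)^n\mathbf 1$. Comparing $\mathbf 1$ with the Perron vector gives the two bounds. Jensen's inequality for the stationary chain gives $e^{np\chi}\le h\varphi(p)^n$ for all $n$. Finally, the Perron root is simple, so $\varphi$ is differentiable, with $\varphi(0)=1$ and $\varphi'(0)=\chi$ by first-order eigenvalue perturbation~\cite{HJ}.
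\end{proof}

\begin{lemma}\label{lem:suff}
Suppose that a predictive algorithm satisfies, for some $p>0$ and $\sigma\in(0,1)$,
\begin{equation}\label{eq:decay}
\E[\Xi(s,t)^p]\le c\,\sigma^{t-s},\qquad 0\le s\le t.
\end{equation}
Then every plant in $\mathcal P(\alpha,\rho)$ is $p$-stable and stochastically stable.
\end{lemma}
\begin{proof}
Without noise the predictions are exact, so $V(\bx(t))\le\Xi(0,t)V(\bx(0))$. The two factors are independent, which gives $p$-stability. By Jensen's inequality, a bound of the form~\eqref{eq:decay} also holds with exponent $q=\min\{p,1\}$. Take $\psi=\psi_1^q$.
\end{proof}

For the converse we use the scalar plant
\begin{equation}\label{eq:hard}
f(x,u)=\max\{\rho|x|,\ \alpha|x|-|u|\}.
\end{equation}
It belongs to $\mathcal P(\alpha,\rho)$ with $V(x)=|x|$ and $\kappa(x)=(\alpha-\rho)x$. No input contracts it faster than $\kappa$ does.

\begin{lemma}\label{lem:nec}
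Suppose that an admissible algorithm applied to~\eqref{eq:hard} satisfies
\begin{equation}\label{eq:lower}
\Xi(s,t)\ge c\prod_{j=s}^{t-1}g(X(j)),\qquad 0\le s\le t.
\end{equation}
If $\varphi(p)\ge1$, the loop is not $p$-stable. If $\chi\ge0$, it is not stochastically stable.
\end{lemma}
\begin{proof}
With $x(0)=1$ we have $x(t)\ge\Xi(0,t)$, so the first claim follows from Lemma~\ref{lem:PF}.

For the second, sample $\sum_{j<t}\ln g(X(j))$ at the visits of $X$ to a fixed state. This gives a random walk with integrable i.i.d.\ increments, whose mean is $\chi$ times the mean return time. If $\chi\ge0$, the walk almost surely does not tend to $-\infty$, by the strong law or the Chung--Fuchs theorem~\cite{Durrett}. Hence $x(t)\not\to0$, and $\sum_t\psi(x(t))=\infty$ almost surely for every $\psi\in\mathcal K_\infty$.
\end{proof}

\subsection{Analysis of the Overwriting Algorithm}
Under Assumption~\ref{as:LQLV}, the process
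\[
Z(t)=(\lambda_c(t),\lambda_a(t),B(t+1),B'(t+1),N(t+1))
\]
is a Markov chain. It is IA on the states reachable from empty buffers, because a long run of C-A losses empties both buffers~\cite[Lemma~1]{LQLV}. Let $\mathcal S_0$ be the set of states with $\lambda_a=0$, and let $\theta$ be its stationary probability. Partition the transition matrix $\mathbf V$ into blocks, with index $0$ for $\mathcal S_0$ and $1$ for the remaining states. Define
\[
\mathbf M_p=\begin{bmatrix}\alpha^p\mathbf V_{0,0}&\alpha^p\mathbf V_{0,1}\\ \rho^p\mathbf V_{1,0}&\rho^p\mathbf V_{1,1}\end{bmatrix},\qquad \Phi(p)=\lmax(\mathbf M_p).
\]

We also recall the definition of $\Omega$. Let
\[
\mathbf H(y)=y\mathbf V_{0,0}+y^2\mathbf V_{0,1}(\mathbf I-y\mathbf V_{1,1})^{-1}\mathbf V_{1,0},
\]
and let $\bm\pi^0$ be the stationary distribution of the return matrix $\mathbf H(1)$. Put $r_{i,j}=[\mathbf H(\rho)]_{i,j}/[\mathbf H(1)]_{i,j}$, with $0/0=0$, and $f_{i,j}=\pi^0_i[\mathbf H(1)]_{i,j}/\pi^0_j$. Then $\Omega=(\alpha/\rho)\lmax(\mathbf U)$, where $\mathbf U$ represents the linear map
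\[
(\xi_{i,j})\mapsto\Big(r_{i,j}\sum\nolimits_kf_{k,i}\,\xi_{k,i}\Big).
\]
Theorem~2 of~\cite{LQLV} states that $\Omega<1$ implies stochastic stability.

\begin{theorem}\label{thm:over}
Suppose that Assumption~\ref{as:LQLV} holds and that the overwriting algorithm is used.
\begin{enumerate}
\item[(a)] All plants in $\mathcal P(\alpha,\rho)$ are $p$-stable if and only if $\Phi(p)<1$.
\item[(b)] All plants in $\mathcal P(\alpha,\rho)$ are stochastically stable if and only if $\alpha^\theta\rho^{1-\theta}<1$.
\item[(c)] We have $\Omega<1$ if and only if $\Phi(1)<1$. Moreover, $\alpha^\theta\rho^{1-\theta}\le\Phi(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Here $m(t)=g(Z(t))$, with $g=\alpha$ on $\mathcal S_0$ and $g=\rho$ elsewhere. Thus $\varphi=\Phi$ and $e^\chi=\alpha^\theta\rho^{1-\theta}$. Lemmas~\ref{lem:PF}--\ref{lem:nec} give (a), (b) and the inequality in (c).

The map $\mathbf U$ is the composition of $(\xi_{k,i})\mapsto(\sum_kf_{k,i}\xi_{k,i})_i$ and $(y_i)\mapsto(r_{i,j}y_i)_{i,j}$. Reversing the order preserves the spectral radius and gives the map
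\[
(y_i)\mapsto\Big(\sum\nolimits_i\pi^0_i[\mathbf H(\rho)]_{i,j}\,y_i/\pi^0_j\Big)_j,
\]
which is similar to $\mathbf H(\rho)^\top$. Hence
\begin{equation}\label{eq:UH}
\lmax(\mathbf U)=\lmax(\mathbf H(\rho)).
\end{equation}
Splitting paths at their visits to $\mathcal S_0$ shows that $\sum_n((\alpha/\rho)\mathbf H(\rho))^n$ is the $\mathcal S_0\times\mathcal S_0$ block of $\sum_t\mathbf M_1^t$. The former is finite exactly when $\Omega<1$. Since $\mathbf M_1$ is irreducible, the latter is finite exactly when $\Phi(1)<1$.
\end{proof}

\begin{remark}\label{rem:gap}
Runs of C-A losses give $\Phi(1)\ge\alpha\bar\gamma$. So $\Omega<1$ requires $\alpha<1/\bar\gamma$, however small $\rho$ is. In contrast, the exact limit $\rho^{-(1-\theta)/\theta}$ on $\alpha$ is unbounded as $\rho\to0$ whenever $\theta<1$. On the other hand, $\bar N$ consecutive losses empty the actuator, so $\theta\ge\bar\gamma^{\bar N}$ for all buffer lengths. This restriction comes from overwriting, and it is removed below. The sufficiency proofs in Theorem~\ref{thm:over} also hold for $0<\alpha\le1$.
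\end{remark}

\subsection{Analysis of the Optimal Stability Condition}
Let $\mathbf P_0=\diag\{1-\gamma'\}\mathbf P$. For $F\in\{N,C\}$, let $g_F=\alpha(\rho/\alpha)^F$. Define
\begin{equation}\label{eq:Gamma}
\begin{aligned}
\Gamma_S(p)&=\alpha^p\lmax(\mathbf P_0),\\
\Gamma_F(p)&=\lmax(\diag\{g_F^p\}\mathbf P),\qquad F\in\{N,C\},
\end{aligned}
\end{equation}
and the \emph{stability margin}
\[
\delta=1-\max\{\rho^p,\Gamma_S(p),\Gamma_N(p),\Gamma_C(p)\}.
\]
Since $\mathbf P$ is irreducible and $\gamma'\not\equiv0$, we have $\lmax(\mathbf P_0)<1$.

Following the cycle-cost viewpoint of~\cite{LQLV}, we first reduce the problem to one cycle. Let $W$ be the number of slots spent waiting for a measurement, and let $\Xi_a$ be the product of $m$ over the active phase. The \emph{cycle cost} is $\Theta=\alpha^W\Xi_a$. We write $\E_i$ for expectation given that the cycle starts in resource state $i$.

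\begin{lemma}\label{lem:cycle}
Suppose that each cycle consists of an idle wait for a measurement and an active phase of between $1$ and $T$ slots. Suppose that the controlled slots and the end of each active phase are determined causally, by a fixed rule, from the resource states in that phase. If $\Gamma_S(p)<1$ and $\max_i\E_i[\Theta^p]<1$, then \eqref{eq:decay} holds.
\end{lemma}
\begin{proof}
The cycle starts $0=k_0<k_1<\cdots$ are stopping times for the natural filtration $\{\mathcal F_t\}$ of $R$. From state $i$, the event $W\ge n$ has probability $[\mathbf P_0^n\mathbf 1]_i$. By dominated convergence, there is therefore $\mu>1$ with $\mu\Gamma_S(p)<1$ and $\max_i\E_i[\mu^{W+T}\Theta^p]\le1$. By the strong Markov property, $\mu^{k_n}\Xi(0,k_n)^p$ is a positive supermartingale.

Let $\bar t$ be the first cycle start at or after $t$. Its index is a bounded stopping time. Hence, for $s\le t$,
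\[
\E\big[\mu^{\bar t-\bar s}\,\Xi(\bar s,\bar t)^p\,\big|\,\mathcal F_{\bar s}\big]\le1 .
\]
At most $T$ slots of $[t,\bar t)$ are controlled, so
\[
\Xi(s,t)\le\rho^{-T}\Xi(s,\bar t)\le\rho^{-T}\alpha^{\bar s-s}\,\Xi(\bar s,\bar t).
\]
It follows that
\[
\mu^{t-s}\E[\Xi(s,t)^p]\le\rho^{-pT}\E\big[(\mu\alpha^p)^{\bar s-s}\big].
\]
Finally, $\bar s-s$ is at most $T$ plus the waiting time from $s$ to the next measurement. Since $\mu\Gamma_S(p)<1$, the right side is bounded uniformly in $s$.
\end{proof}

The next lemma is the key estimate.

\begin{lemma}\label{lem:key}
If $\delta>0$, there are $K$, $d$ and $T$ for which the streaming algorithm has $\max_i\E_i[\Theta^p]\le1/2$. For $\alpha\le\bar\alpha$, one can take $K+d\le c_1\ln(2/\delta)$, where $c_1$ depends only on the resource model, $\rho$, $p$ and $\bar\alpha$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~A.
\end{proof}

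\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:res} holds and that idle predictions are free.
\begin{enumerate}
\item[(a)] Let $p>0$. If
\begin{equation}\label{eq:mainp}
\max\{\Gamma_S(p),\Gamma_N(p),\Gamma_C(p)\}<1,
\end{equation}
one choice of $K,d,T$ makes every plant in $\mathcal P(\alpha,\rho)$ $p$-stable under the streaming algorithm. Otherwise, the class contains a scalar plant that no admissible algorithm makes $p$-stable.
\item[(b)] The same two statements hold for stochastic stability, with \eqref{eq:mainp} replaced by
\begin{equation}\label{eq:main0}
\alpha^{1-\nu}\rho^{\nu}<1,\qquad \nu=\min\{1,\nu_N,\nu_C\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Sufficiency. Under~\eqref{eq:mainp}, apply Lemmas~\ref{lem:key}, \ref{lem:cycle} and~\ref{lem:suff}. For (b), the stationary mean of $\ln g_F$ is
\[
\chi_F=\ln\alpha-\nu_F\ln(\alpha/\rho).
\]
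Since $\rho<1$, condition~\eqref{eq:main0} is equivalent to $\chi_N<0$ and $\chi_C<0$. By Lemma~\ref{lem:PF} and $\lmax(\mathbf P_0)<1$, it implies \eqref{eq:mainp} for small $p$, and the same three lemmas apply.

(2) Necessity for the processor and the C-A channel. A command applied during $[s,t)$ was either in a buffer at the start of that interval, or was both created and delivered within it. So at most $F[s,t)+\Lambda_c+\Lambda_a$ of these slots are controlled, for each $F\in\{N,C\}$. Thus \eqref{eq:lower} holds with $X=R$, $g=g_F$ and $c=(\rho/\alpha)^{\Lambda_c+\Lambda_a}$. By Lemma~\ref{lem:nec}, the plant~\eqref{eq:hard} requires $\Gamma_F(p)<1$ in (a) and $\chi_F<0$ in (b).

(3) Necessity for the S-C channel. Consider
\begin{equation}\label{eq:linear}
f(x,u)=\alpha x+u,
\end{equation}
with $V(x)=|x|$ and $\kappa(x)=(\rho-\alpha)x$. Let $x(0)=\pm1$ with equal probabilities, and let $R$ be stationary. The probability of no measurement in $n$ given consecutive slots is
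\begin{equation}\label{eq:bn}
b_n=\bm\pi^\top\mathbf P_0^n\mathbf 1\ge\pi_{\min}\lmax(\mathbf P_0)^n,
\end{equation}
where $\pi_{\min}=\min_i\pi_i$. If no measurement arrives in $[0,n)$, then $x(n)$ is $\alpha^nx(0)$ plus a term independent of $x(0)$. In that case $|x(n)|\ge\alpha^n$ with conditional probability at least $1/2$. Hence $\E[|x(n)|^p]\ge\pi_{\min}\Gamma_S(p)^n/2$, which is not summable if $\Gamma_S(p)\ge1$.
\end{proof}

\begin{remark}
Each quantity in~\eqref{eq:Gamma} is the growth rate of an expectation that involves only one of the processes $\gamma'$, $N$ and $C$. Correlation between the resources therefore has no effect on the optimal region. Time correlation affects~\eqref{eq:mainp} but not~\eqref{eq:main0}. If $\nu_N\ge1$ and $\nu_C\ge1$, every pair $(\alpha,\rho)$ can be stochastically stabilized, however rarely measurements arrive. The form of $\Gamma_C$ parallels the data-rate condition of~\cite{MCF}, with one command in the role of $\log_2(\alpha/\rho)$ bits.
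\end{remark}

\begin{remark}
For the class $\mathcal P(\alpha,\rho)$, letting the actuator hold or replay commands does not enlarge either region. Let $\mathbf O$ rotate the plane by an irrational fraction of a full turn. Take $f(\bx,\bu)=\rho\mathbf O\bx$ if $\bu=\bx$, and $f(\bx,\bu)=\alpha\mathbf O\bx$ otherwise. From $|\bx(0)|=1$ the states are all distinct, so each command causes at most one contraction. Hence $|\bx(t)|\ge\prod_{j<t}g_F(R(j))$, and the proof of Lemma~\ref{lem:nec} applies. Step (3) is unchanged.
\end{remark}

We next determine how much storage is needed near the boundary of the region.

\begin{theorem}\label{thm:buffer}
Suppose that Assumption~\ref{as:res} holds, and fix $\rho$, $p$ and $\bar\alpha$. There are $c_1,c_2,c_3>0$ such that the following hold for all $\alpha\in(1,\bar\alpha]$ with $\delta>0$.
\begin{enumerate}
\item[(a)] With free idle predictions, the streaming algorithm makes all plants in $\mathcal P(\alpha,\rho)$ $p$-stable with $\Lambda_c,\Lambda_a\le c_1\ln(2/\delta)$.
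\item[(b)] Suppose that some resource state $i_*$ has $C\ge2$ and $[\mathbf P]_{i_*,i_*}>0$. Then every admissible algorithm that makes~\eqref{eq:hard} $p$-stable has
\[
\Lambda_a\ge c_2\ln\frac1{1-\Gamma_C(p)}-c_3 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from~\eqref{eq:lengths} and Lemmas~\ref{lem:suff}, \ref{lem:cycle} and~\ref{lem:key}. Part (b) is proved in Appendix~B.
\end{proof}

The two bounds have the same order when $\delta=1-\Gamma_C(p)$ is small. The last result of this subsection charges the processor for every step of the model.

\begin{theorem}\label{thm:charged}
Suppose that Assumption~\ref{as:res} holds, that idle predictions are charged, and that $\nu_N>1$. Then some causal admissible algorithm makes all plants in $\mathcal P(\alpha,\rho)$ stochastically stable if and only if \eqref{eq:main0} holds.
\end{theorem}
\begin{proof}
The converse in Theorem~\ref{thm:main} covers all admissible algorithms. Sufficiency is proved in Appendix~C.
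\end{proof}

\subsection{Numerical Examples}
Let $N(t)=B(t)=2$ and $\rho=1/2$, and let each channel lose packets independently with probability $1/2$. For any $\Lambda_c,\Lambda_a\ge2$, the overwriting algorithm has $\lambda_c\equiv0$, and $\lambda_a\in\{0,1,2\}$ has transition matrix
\[
\mathbf V=\begin{bmatrix}3/4&0&1/4\\3/4&0&1/4\\0&3/4&1/4\end{bmatrix}.
\]
This gives $\Omega=42\alpha/53$ and $\theta=9/16$. For the same resources, $\nu=1$ and
\[
\Gamma_S(1)=\frac\alpha2,\quad \Gamma_N(1)=\frac1{4\alpha},\quad \Gamma_C(1)=\frac\alpha2+\frac1{8\alpha}.
\]
The resulting ranges of $\alpha$ are as follows.
\begin{center}\footnotesize
\begin{tabular}{lll}
\hline
Result & Stability notion & Range\\
\hline
\cite[Theorem 2]{LQLV} & stochastic & $\alpha<53/42\approx1.26$\\
Theorem~\ref{thm:over}(b) & stochastic & $\alpha<2^{7/9}\approx1.71$\\
Theorem~\ref{thm:main}(a) & $p=1$ & $\alpha<1+\sqrt3/2\approx1.87$\\
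Theorems~\ref{thm:main}(b), \ref{thm:charged} & stochastic & every $\alpha$\\
\hline
\end{tabular}
\end{center}
The last two rows allow the buffer lengths to depend on $\alpha$.

Next, take the channel and processor matrices of the example in~\cite{LQLV}.\footnote{For the separate $4\times4$ illustration in the arXiv version of~\cite{LQLV}, identity~\eqref{eq:UH} gives $\lmax(\mathbf U)\approx0.674$ rather than the printed $0.3731$. As a check, the row sums of $\mathbf U$ are the $r_{i,j}$, which all exceed $0.65$ there.} The stationary distributions of $N$ and $B$ on $\{0,1,2\}$ are $(4,29,36)/69$ and $(5,15,26)/46$. Hence $\nu_N=101/69$ and $\nu_C=67(1-\bar\gamma)/46$. For $0<\bar\gamma\le21/67$, Theorem~\ref{thm:charged} shows that every pair $(\alpha,\rho)$ can be stochastically stabilized with long enough buffers. By Remark~\ref{rem:gap}, the overwriting algorithm has a finite limit on $\alpha$ for each $\rho$, uniformly over all buffer lengths.

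\section{Robustness to Process Noise}\label{sec:noise}
We now consider
\[
\bx(t+1)=f(\bx(t),\bu(t),\bw(t)),
\]
where the $\bw(t)$ are identically distributed and the noise process is independent of $R$. Predictions use the model $f(\cdot,\cdot,\mathbf 0)$. Let $\mathcal P_w(\alpha,\rho)$ be the class of plants that satisfy the following.

\begin{assumption}[cf.~\cite{QMG,LQLV}]\label{as:lip}
The model $f(\cdot,\cdot,\mathbf 0)$ satisfies Assumption~\ref{as:plant}. The maps $V$ and $\kappa$ are globally Lipschitz with constants $\beta_V$ and $\beta_\kappa$, and
\begin{multline*}
|f(\bx,\bu,\bw)-f(\mathbf z,\mathbf v,\mathbf 0)|\\
\le\beta_x|\bx-\mathbf z|+\beta_u|\bu-\mathbf v|+\beta_w|\bw|
\end{multline*}
for all arguments.
\end{assumption}

\begin{definition}\label{def:noisy}
The noisy loop is \emph{stochastically stable} if, whenever $\E[V(\bx(0))]$ and $\E[\ln(1+|\bw(0)|)]$ are finite, some $\psi\in\mathcal K_\infty$ satisfies
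\[
\limsup_{n\to\infty}\frac1n\sum_{t<n}\E[\psi(|\bx(t)|)]<\infty .
\]
It is \emph{$p$-stable} if the corresponding averages of $\E[V(\bx(t))^p]$ are bounded whenever $\E[V(\bx(0))^p]$ and $\E[|\bw(0)|^p]$ are finite.
\end{definition}

\begin{theorem}\label{thm:noise}
Theorems~\ref{thm:over}--\ref{thm:charged} remain true, under their respective hypotheses, with $\mathcal P_w(\alpha,\rho)$ in place of $\mathcal P(\alpha,\rho)$, Definition~\ref{def:noisy} in place of Definition~\ref{def:stab}, and $|w|$ added to the right side of~\eqref{eq:hard}. In each sufficiency statement, the expectations in Definition~\ref{def:noisy} are bounded uniformly in $t$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~D.
\end{proof}

\begin{remark}
The logarithmic moment condition is classical for scalar random affine recursions~\cite{Brandt}, and it cannot be dropped. The noisy version of~\eqref{eq:hard} satisfies $x(t)\ge\sum_{n<t}\rho^n|w(t-1-n)|$ for all inputs. If the noise is i.i.d.\ with an infinite logarithmic moment, this sum tends to infinity in probability, by the second Borel--Cantelli lemma.
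\end{remark}

\section{Conclusions}
For plants described by two Lyapunov rates, we have found the exact stability region of the algorithm of~\cite{LQLV}. With free idle predictions, we have also found the exact region over all admissible dual-buffer algorithms. Scheduling the idle slots in advance lets each resource be tested separately, and buffers logarithmic in the inverse margin suffice.

Several questions remain open. We have not determined the optimal region for prescribed short buffers. With charged predictions, our characterization covers stochastic stability for $\nu_N>1$, but not slower processors or prescribed moments. Finally, the horizon $T$ may be long, so the bounds under noise may be large, and we have not optimized control performance.

\appendix
\section*{A. Proof of Lemma~\ref{lem:key}}
Put $a=\alpha^p$, $z=(\rho/\alpha)^p$ and $\ell_F(y)=\lmax(\diag\{y^F\}\mathbf P)$. Then $a\ell_F(z)=\Gamma_F(p)\le1-\delta$ and $az\le1-\delta$. Number the slots from the start of the active phase and condition on $R(0)$. Continue~\eqref{eq:counters} for all $t$, regardless of when the phase ends. By Lemma~\ref{lem:PF}, there is $h\ge1$ such that
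\begin{equation}\label{eq:mgf}
\E\big[y^{F[s,t)}\,\big|\,\mathcal F_s\big]\le h\,\ell_F(y)^{t-s}
\end{equation}
for $F\in\{N,C\}$ and $y\in\{z,z^2\}$.

(1) The counters. Unrolling~\eqref{eq:counters} gives
\[
D_t=\min_{s\le t}\big(A_s+C[s,t)\big),\qquad Y_t=\min_{s\le t}(A_s+t-s).
\]
Likewise, $A_t$ is the minimum of $N[0,t)$ and the numbers
\[
\min\{D_s,Y_s\}+K+N[s+1,t),\qquad 0\le s<t.
\]
Fix $n$, let $\Sigma_A=\sum_{t=0}^na^t\E[z^{A_t}]$, and define $\Sigma_D$ and $\Sigma_Y$ in the same way. Use $z^{\min_jy_j}\le\sum_jz^{y_j}$, apply~\eqref{eq:mgf}, and sum the geometric series. This yields
\begin{gather*}
\Sigma_D\le\frac h\delta\Sigma_A,\qquad \Sigma_Y\le\frac1\delta\Sigma_A,\\
\Sigma_A\le\frac h\delta\big(1+az^K(\Sigma_D+\Sigma_Y)\big).
\end{gather*}
Let $K$ be the least positive integer with
\begin{equation}\label{eq:K}
4ah^2z^K\le\delta^2 .
\end{equation}
Then $\Sigma_A\le h/\delta+\Sigma_A/2$, so $\Sigma_A\le2h/\delta$. Letting $n\to\infty$, we obtain
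\begin{equation}\label{eq:SY}
\sum_{t\ge0}a^t\E[z^{Y_t}]\le\frac{2h}{\delta^2}.
\end{equation}

(2) Phases with a miss. Every stamp is at least $d$. Suppose that the first miss occurs in slot $t+d$ and concerns command $i$. By~\eqref{eq:Y}, exactly $Y_t$ of the $t+d+1$ slots are controlled, so $\Xi_a^p=a^{t+d+1}z^{Y_t}$.

Command $i$ was created no later than slot $t$ and is undelivered after slot $t+d$. Hence
\[
D_{t+d+1}<i\le A_{t+1}\le D_t+K .
\]
For $t\le j\le t+d$, monotonicity gives $D_{j+1}<A_{j+1}$, and so $D_{j+1}=D_j+C(j)$. The miss therefore implies $C[t,t+d+1)<K$. By Markov's inequality and~\eqref{eq:mgf}, this event has probability at most $hz^{-2K}\ell_C(z^2)^{d+1}$ given $\mathcal F_t$.

Since $\Gamma_C(p)<1<a$, the function $C$ is not identically zero. The Perron root of an irreducible matrix is strictly increasing in its entries~\cite{HJ}, so
\[
\omega\triangleq\ell_C(z^2)/\ell_C(z)<1,\qquad a\ell_C(z^2)\le\omega .
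\]
The counter $Y_t$ is $\mathcal F_t$-measurable. Summing over $t$ and using~\eqref{eq:SY}, we get, for every $T$,
\begin{equation}\label{eq:miss}
\E[\Xi_a^p;\text{ miss}]\le2h^2\delta^{-2}z^{-2K}\omega^{d+1}.
\end{equation}

(3) Phases without a miss. Exactly $Y_{T-d}$ of the $T$ slots are controlled, so
\begin{equation}\label{eq:nomiss}
\E[\Xi_a^p;\text{ no miss}]\le a^d\,a^{T-d}\E[z^{Y_{T-d}}].
\end{equation}
For fixed $K$ and $d$, this tends to zero as $T\to\infty$, by~\eqref{eq:SY}. The convergence is uniform over the finitely many values of $R(0)$.

(4) Choice of parameters. The waiting phase satisfies
\[
\E_i[a^W]\le\sum_{n\ge0}a^n[\mathbf P_0^n\mathbf 1]_i\le J\triangleq\max_j[(\mathbf I-a\mathbf P_0)^{-1}\mathbf 1]_j .
\]
Let $d$ be the least positive integer that makes the right side of~\eqref{eq:miss} at most $1/(4J)$. Then choose $T$ so that the same holds for~\eqref{eq:nomiss}. The strong Markov property at the start of the active phase gives $\E_i[\Theta^p]\le1/2$.

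For $1<\alpha\le\bar\alpha$, the number $z$ lies in the compact interval $[(\rho/\bar\alpha)^p,\rho^p]\subset(0,1)$. Perron roots and normalized Perron vectors are continuous, so $h$ can be chosen uniformly and $\omega$ stays away from one. All eigenvalues of $a\mathbf P_0$ have modulus at most $1-\delta$. Thus $|\det(\mathbf I-a\mathbf P_0)|\ge\delta^{|\mathcal R|}$, and Cramer's rule gives $J\le c\,\delta^{-|\mathcal R|}$. Now \eqref{eq:K} gives $K\le c\ln(2/\delta)$, and \eqref{eq:miss} gives $d\le c\ln(2/\delta)$. \qed

\section*{B. Proof of Theorem~\ref{thm:buffer}(b)}
Keep $a$ and $z$ as above. Let $R$ be stationary and $x(0)=1$, and divide time into blocks of $n=\Lambda_a+1$ slots.

Consider the commands that are delivered during a block and eventually applied. At most $n$ are applied within the block, and at most $\Lambda_a$ remain stored at its end. There are therefore at most $2n-1$ of them. If $R=i_*$ throughout the block, the sum of $C$ over it is at least $2n$, so at least one unit of capacity is wasted. Let $G_k$ count such blocks among the first $k$. Then
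\[
x(kn)^p\ge\Xi(0,kn)^p\ge a^{kn}z^{C[0,kn)}z^{-G_k}.
\]

Write $\Gamma=\Gamma_C(p)$, and let $\mathbf v$ be the right Perron vector of $\mathbf L=\diag\{az^C\}\mathbf P$. Define the stochastic matrix $\tilde{\mathbf P}$ by
\[
[\tilde{\mathbf P}]_{i,j}=\frac{[\mathbf L]_{i,j}v_j}{\Gamma v_i}.
\]
Let $\tilde{\bm\pi}$ be its stationary distribution, and let $\tilde\E$ denote expectation for the stationary chain with this transition matrix. Then $\tilde\E[G_k]=kq$, where $q=\tilde\pi_{i_*}([\tilde{\mathbf P}]_{i_*,i_*})^{n-1}$. The factors $v_j/v_i$ telescope along each path. Together with Jensen's inequality, this gives
\begin{align*}
\E[x(kn)^p]&\ge\Gamma^{kn}\,\tilde\E\Big[\frac{\pi_{R(0)}v_{R(0)}}{\tilde\pi_{R(0)}v_{R(kn)}}\,z^{-G_k}\Big]\\
&\ge c\,(\Gamma^nz^{-q})^k .
\end{align*}
If $\Gamma^nz^{-q}>1$, the $p$th moment grows exponentially along these times. Stability therefore requires $\ln(1/\Gamma)\ge(q/n)\ln(1/z)$.

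By the compactness argument of Appendix~A, the numbers $\tilde\pi_{i_*}$, $[\tilde{\mathbf P}]_{i_*,i_*}$ and $\ln(1/z)$ are bounded away from zero, uniformly in $\alpha$. Hence $\ln(1/\Gamma)\ge\beta^n$ for a fixed $\beta\in(0,1)$. Then $1-\Gamma\ge\beta^n/2$, and taking logarithms proves the claim. \qed

\section*{C. Proof of Theorem~\ref{thm:charged}}
By~\eqref{eq:main0}, there are $\xi\in(0,\nu)$ and $\epsilon\in(0,1)$ with
\begin{equation}\label{eq:xi}
\ln\alpha<(1-\epsilon)\,\xi\ln(\alpha/\rho).
\end{equation}
We keep the cycle structure of the streaming algorithm, but fix the set of stamps in advance:
\[
\mathcal T=\{j\in\mathbb Z:\ \epsilon T\le j<T,\ \lfloor\xi(j+1)\rfloor>\lfloor\xi j\rfloor\}.
\]
Any $n$ consecutive slots contain at most $\xi n+1$ stamps, and $|\mathcal T|/T\to(1-\epsilon)\xi$ as $T\to\infty$.

The processor works through the steps $j=0,\dots,T-1$ as fast as $N$ allows, at one unit per step. Step $j$ computes the input, which is $\kappa(\hat\bx(j))$ if $j\in\mathcal T$ and $\mathbf 0$ otherwise, and then $\hat\bx(j+1)$. Only the inputs with $j\in\mathcal T$ become commands. They are sent in order, as fast as the channel allows. Both buffers have length $T$, and the phase ends as before. This algorithm is causal and predictive with horizon $T$, and it pays for every prediction.

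Set $\epsilon'=\epsilon(\nu_N-1)/(2\nu_N)$, $b=\lfloor\epsilon'T\rfloor$ and $\eta=\xi\epsilon'/2$. Let $\mathcal G$ be the event that
\[
|F[s,t)-\nu_F(t-s)|\le\eta T
\]
for all $0\le s\le t\le T$ and $F\in\{N,C\}$. By the ergodic theorem, $\max_{t\le T}|F[0,t)-\nu_Ft|/T\to0$ almost surely. So $\Prob[\mathcal G]\to1$ from every initial state. We show that, for large $T$, no miss occurs on $\mathcal G$.

First, for $j\in\mathcal T$ and large $T$,
\begin{align*}
N[0,j-b)&\ge\nu_N(j-b)-\eta T\\
&\ge j+(\nu_N\epsilon'-\eta)T\ge j+1 .
\end{align*}
So the command stamped $j$ is created before slot $j-b$.

Suppose that the first miss occurs in slot $j$. Then the controller's queue is nonempty after each transmission in slots $j-b,\dots,j$. Let $s\le j-b$ be the least slot such that this holds in all of $s,\dots,j$. Exactly $C[s,j+1)$ commands are delivered in these slots. All were created in slot $s$ or later, so their stamps lie strictly between $s+b$ and $j$. Since $\xi\le\nu_C$,
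\[
\xi(j+1-s)-\eta T\le C[s,j+1)\le\xi(j-s-b)+1 .
\]
Thus $2\eta T<\xi(b+1)\le\eta T+1$, which is false for $T\ge1/\eta$.

On $\mathcal G$, exactly $|\mathcal T|$ slots are therefore controlled. Hence
\[
\E_i[\ln\Theta]\le(\E_i[W]+T)\ln\alpha-(1-o(1))|\mathcal T|\ln(\alpha/\rho).
\]
By~\eqref{eq:xi}, we can fix $T$ so that this is negative for every $i$. Now $|\ln\Theta|\le c(W+T)$, and $W$ has a geometric tail. So $\E_i[\Theta^p]$ is differentiable at $p=0$, with value one and a negative derivative. For small $p>0$ we have both $\max_i\E_i[\Theta^p]<1$ and $\Gamma_S(p)<1$. Lemmas~\ref{lem:cycle} and~\ref{lem:suff} finish the proof. \qed

\section*{D. Proof of Theorem~\ref{thm:noise}}
(1) Sufficiency. Each sufficiency proof above establishes~\eqref{eq:decay} for a predictive algorithm with some horizon $T$. Since $\Xi$ depends only on $R$, this bound is unaffected by noise. In a controlled slot, Assumption~\ref{as:lip} gives
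\[
|\bx(t)-\hat\bx(t|s)|\le\beta_w\sum_{j=s}^{t-1}\beta_x^{t-1-j}|\bw(j)|
\]
and
\begin{multline*}
V(\bx(t+1))\le\rho V(\bx(t))+\beta_V\beta_w|\bw(t)|\\
+\beta_V\beta_u\beta_\kappa|\bx(t)-\hat\bx(t|s)| .
\end{multline*}
In an idle slot, $V(\bx(t+1))\le\alpha V(\bx(t))+\beta_V\beta_w|\bw(t)|$. Let $\zeta(t)=c_0\sum_{j=(t-T+1)^+}^t|\bw(j)|$, with $c_0$ a large enough constant. Iterating these bounds yields
\begin{multline}\label{eq:unroll}
V(\bx(t))\le\Xi(0,t)V(\bx(0))\\
+\sum_{n=0}^{t-1}\Xi(t-n,t)\,\zeta(t-n-1).
\end{multline}
In each term, the two factors are independent. Suppose that $V(\bx(0))$ and $|\bw(0)|$ have finite $p$th moments. Then \eqref{eq:decay} gives $\sup_t\E[V(\bx(t))^p]<\infty$, by Minkowski's inequality if $p\ge1$ and by subadditivity of $y^p$ if $p<1$.

For stochastic stability, choose $q\in(0,1)$ with $\sigma<q^{2p}$. For $L>0$, union bounds give
\[
\Prob[\exists n\le t:\Xi(t-n,t)>Lq^{2n}]\le\frac{cL^{-p}}{1-\sigma q^{-2p}}
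\]
and
\begin{multline*}
\Prob[\exists n<t:\zeta(t-n-1)>Lq^{-n}]\\
\le T\sum_{n\ge0}\Prob[c_0T|\bw(0)|>Lq^{-n}].
\end{multline*}
The last series converges because the logarithmic moment is finite. It tends to zero as $L\to\infty$, by dominated convergence. Outside these two events and $\{V(\bx(0))>L\}$, inequality~\eqref{eq:unroll} gives $V(\bx(t))\le L^2+L^2/(1-q)$.

None of these bounds depends on $t$. We can therefore choose $0<y_1<y_2<\cdots$, tending to infinity, with $\sup_t\Prob[|\bx(t)|>y_k]\le2^{-k}$. Let $\psi$ be piecewise linear with $\psi(0)=0$ and $\psi(y_k)=k$. Then $\psi\in\mathcal K_\infty$ and $\E[\psi(|\bx(t)|)]\le2$ for all $t$.

(2) The noisy form of Lemma~\ref{lem:nec}. Let the $w(t)$ be independent and equal to $\pm1$ with equal probabilities. Add $|w|$ to~\eqref{eq:hard}, which gives a plant in $\mathcal P_w(\alpha,\rho)$, and take $x(0)=1$. Then $x(t+1)\ge m(t)x(t)+1$, so $x(t)\ge\sum_{s=0}^t\Xi(s,t)$.

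Let $X^*$ be a two-sided stationary version of $X$, and put
\[
Q_k=\prod_{j=1}^kg(X^*(-j)),\qquad Q=\sum_{k\ge0}Q_k .
\]
Choose $t_0$ so that the distribution of $X(t_0)$ is entrywise at least half the stationary one. By~\eqref{eq:lower} and the Markov property, every $\psi\in\mathcal K_\infty$ satisfies
\[
\E[\psi(x(t_0+n))]\ge\tfrac12\E\Big[\psi\Big(c\sum_{k=0}^nQ_k\Big)\Big].
\]
The right side increases to $\frac12\E[\psi(cQ)]$.

If $\chi\ge0$, the random-walk argument of Lemma~\ref{lem:nec}, applied to the reversed chain, gives $Q_k\not\to0$ almost surely. Then $Q=\infty$, and $\E[\psi(x(t))]\to\infty$ for every $\psi$.

If $\varphi(p)\ge1$, Lemma~\ref{lem:PF} gives $\E[Q_k^p]\ge1/h$ for all $k$. If $\E[Q^p]$ were finite, dominated convergence would give $\E[Q_k^p]\to0$. So $\E[Q^p]=\infty$, and $\E[x(t)^p]\to\infty$.

This proves necessity in Theorems~\ref{thm:over} and~\ref{thm:charged}, and in step (2) of the proof of Theorem~\ref{thm:main}. Appendix~B applies unchanged, because $x(t)\ge\Xi(0,t)$ still holds and exponential growth also violates Definition~\ref{def:noisy}.

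(3) Necessity for the S-C channel. Add the same noise $w(t)$ to~\eqref{eq:linear}. Let $x(0)=\pm1$ be symmetric and independent of the noise, and let $R$ be stationary.

For $0\le n<t$, the last measurement before slot $t$ arrives in slot $t-n-1$ with probability $b_n-b_{n+1}$. On this event, the inputs before slot $t$ do not depend on $w(t-n-1)$, which enters $x(t)$ with coefficient $\alpha^n$. So $|x(t)|\ge\alpha^n$ with conditional probability at least $1/2$. With probability $b_t$ no measurement arrives, and the same argument applies to $x(0)$. Summation by parts and~\eqref{eq:bn} give
\begin{align*}
2\,\E[|x(t)|^p]&\ge\sum_{n=0}^{t-1}\alpha^{pn}(b_n-b_{n+1})+\alpha^{pt}b_t\\
&\ge(1-\alpha^{-p})\,\pi_{\min}\sum_{n=1}^t\Gamma_S(p)^n .
\end{align*}
If $\Gamma_S(p)\ge1$, this tends to infinity, and the loop is not $p$-stable. \qed

\end{document}
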